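\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Short Proof of the PAC-Bayes Bound for Gibbs Posteriors in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wang and Yang that bounds
the excess risk of a Gibbs posterior by a population-level integral, and hence by
the real log canonical threshold. The first bound is the product of one Jensen
inequality and one Cauchy--Schwarz inequality, in which the random normalizing
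constant cancels. It needs no Kullback--Leibler divergence, variational formula or
union bound. The second bound is read off from the leading pole of the zeta
function with a single test function, in place of the asymptotic expansion of
singular learning theory. The hypotheses are unchanged, and $\log(2/\delta)$
improves to $\log(1/\delta)$. Small variations make the bound uniform in the sample
size or halve its leading term.
\end{abstract}

\noindent{\it Keywords:} Generalization bound, Gibbs posterior, PAC-Bayes,
Real log canonical threshold, Singular model

\section{Introduction}

In an overparameterized model, the number of parameters says little about how well
a learning method generalizes. PAC-Bayes theory
\citep{mcallester1999,catoni2007,alquier2024} relates the risk of a randomized
estimator to the prior mass of good parameters instead. Singular learning theory
\citep{watanabe2001,watanabe2009} measures this mass through the \emph{real log
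canonical threshold} (RLCT) $\lambda$ and its multiplicity $m$.

\citet[Theorem~5]{wang2026} combine the two theories. Under a Bernstein-type
condition, they show that the excess risk of the Gibbs posterior is, with high
probability, at most of order $\{\lambda\log n-(m-1)\log\log n\}/n$. Their proof
has a probabilistic part and an analytic part. The probabilistic part applies the
Donsker--Varadhan inequality twice, uses the variational characterization of the
posterior, takes a union bound, and optimizes over an auxiliary measure. The same
route leads to the closest earlier result, Theorem~4.3 of \citet{alquier2016}. The
analytic part quotes Watanabe's expansion of a singular Laplace integral, whose
proof passes through normal crossing charts and state density functions.

In this work, we replace both parts by direct arguments. For the first, Jensen's
inequality bounds the exponentiated posterior risk by $U/D$, where $D$ is the
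normalizing constant of the posterior. The Cauchy--Schwarz inequality bounds the
square of the population integral by $DV$. Both $U$ and $V$ have mean at most one,
so it remains only to multiply and apply Markov's inequality. For the second, only
a lower bound on the population integral is needed. We obtain it from the
definition of $(\lambda,m)$, by bounding $e^{-v}$ from below by a superposition of
complex powers of $v$. Apart from the inequalities just named, the proof uses only
Taylor series, basic Fourier analysis and the usual convergence theorems.

The contribution is the proof. The bounds are known up to the improved constants,
and the individual devices are classical. Their sources are given in
Sections~\ref{sec:pac} and~\ref{sec:slt}.

\section{Preliminaries and Problem Formulation}

This section fixes the setting, which is that of \citet{wang2026}, and describes
the earlier work behind each half of the argument.

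\subsection{Excess risk and the Gibbs posterior}

Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ observations, and let $\varphi$ be a prior
probability measure on a parameter space $\Theta$. The loss $\ell_\theta(z)$ is
real-valued and jointly measurable, and $\theta^\star$ is a minimizer of the
finite risk $\E[\ell_\theta(Z)]$. We suppress $\theta^\star$ from the notation and
write the excess loss and the two excess risks as
\[
\ell(\theta;Z)=\ell_\theta(Z)-\ell_{\theta^\star}(Z),\qquad
R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;Z_i),\qquad
R(\theta)=\E[\ell(\theta;Z)]\ge0 .
\]

\begin{definition}[Gibbs posterior]
The Gibbs posterior with learning rate $\omega>0$ is
\[
\Pi_n(d\theta)=\frac{e^{-\omega nR_n(\theta)}}{D_n}\,\varphi(d\theta),
\qquad D_n=\int_\Theta e^{-\omega nR_n}\,d\varphi .
\]
\end{definition}
Using $\ell_\theta$ in place of the excess loss gives the same measure. The
deterministic counterpart of $D_n$ is the population integral
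\[
I(t)=\int_\Theta e^{-tR}\,d\varphi\in(0,1],\qquad t>0 .
\]

\subsection{PAC-Bayes generalization}\label{sec:pac}

Under a two-sided Bernstein condition, \citet[Theorem~4.3]{alquier2016} bound
$\int R\,d\Pi_n$ by an infimum, over probability measures on $\Theta$, of a risk
term plus a Kullback--Leibler term. Evaluating the infimum gives
\eqref{eq:integral} below, with $\log(2/\delta)$.

We work with the posterior as a ratio of two integrals, as is customary in the
study of contraction rates \citep{bhattacharya2019,syring2023}. H\"older's
inequality has served as a substitute for the Donsker--Varadhan inequality in
\citet{begin2016} and \citet{alquier2018}. Moment bounds for the reciprocal of a
normalizing constant appear in \citet{audibert2010} and \citet{baraud2021}.
Exponential inequalities are combined by convexity, without a union bound, in
\citet{catoni2007} and \citet{grunwald2020}.

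\subsection{The zeta function and the real log canonical threshold}\label{sec:slt}

As in \citet[Section~2.4]{wang2026}, the RLCT is defined through the poles of a
zeta function.

\begin{definition}[RLCT]\label{def:rlct}
Suppose that
\begin{equation}\label{eq:zeta}
\zeta(s)=\int_{\{R>0\}}R^s\,d\varphi
\end{equation}
converges absolutely for $\Re s>0$ and continues to a meromorphic function on
$\mathbb C$ whose poles are real and negative. If the rightmost pole is $-\lambda$
and has order $m$, the model is said to have RLCT $\lambda$ with multiplicity $m$.
\end{definition}

The continuation is presupposed by any statement about $(\lambda,m)$. That it
exists for analytic risks and sufficiently regular priors is classical
\citep{atiyah1970,watanabe2009}. Our proof uses Definition~\ref{def:rlct} and no
other structure of $\Theta$, $R$ or $\varphi$.

The relation between the leading pole and the decay of $I(t)$ was brought into
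learning theory by \citet{watanabe2001}. Deducing decay from a pole is a problem of
Wiener--Ikehara type, treated for poles of any order by \citet{delange1954}. We
follow the method of band-limited minorants of \citet{graham1981}, which
\citet{nakagawa2006} extended to multiple poles; see \citet{tranoy2026} for recent
Tauberian bounds of this kind. Since the additive constant in the risk bound is
unspecified, no extremal minorant is required. One function handles every $m$.
It is a quadratic times the square of a band-limited function, a construction
familiar from Fourier optimization \citep[e.g.][]{cohn2003}.

\section{Main Results}

We first state the moment condition, which is Assumption~2 of \citet{wang2026}.

\begin{assumption}[Bernstein-type moment condition]\label{ass}
There are constants $L,b>0$ such that, for every $\theta\in\Theta$ and
$|\omega|\le1/(2b)$,
\[
\E\exp\{\omega(\ell(\theta;Z)-R(\theta))\}\le\exp\{\omega^2LR(\theta)/2\}.
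\]
\end{assumption}

The only information needed about the population integral is the following
one-sided estimate.

\begin{lemma}[Lower bound for the population integral]\label{lem}
If the model has RLCT $\lambda$ with multiplicity $m$, then
\[
\liminf_{t\to\infty}\frac{t^{\lambda}\,I(t)}{(\log t)^{m-1}}>0 .
\]
\end{lemma}

The next statement is Theorem~5 of \citet{wang2026}, with $\log(1/\delta)$ in
place of $\log(2/\delta)$. It is proved, together with the lemma, in
Appendix~\ref{app}.

\begin{theorem}[PAC-Bayes risk bound]\label{thm}
Let Assumption~\ref{ass} hold, let $0<\omega<\min\{2/L,\,1/(2b)\}$, and put
\[
\alpha=\Bigl(1-\frac{\omega L}{2}\Bigr)\omega,\qquad
\beta=\Bigl(1+\frac{\omega L}{2}\Bigr)\omega .
\]
For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:integral}
\int_\Theta R\,d\Pi_n\le\frac{2}{\alpha n}
\Bigl[-\log\int_\Theta e^{-\beta nR/2}\,d\varphi+\log\frac1\delta\Bigr].
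\end{equation}
If the model has RLCT $\lambda$ with multiplicity $m$, and $n\ge2$, then on the
same event
\begin{equation}\label{eq:explicit}
\int_\Theta R\,d\Pi_n\le\frac{2}{\alpha n}
\Bigl[\lambda\log n-(m-1)\log\log n+\log\frac1\delta+C_0\Bigr],
\end{equation}
where, for the given risk $R$, the constant $C_0$ depends only on $\varphi$, $L$
and $\omega$.
\end{theorem}

\begin{remark}\label{rem:uniform}
With probability at least $1-\delta$, the bounds of Theorem~\ref{thm} hold for all
$n$ simultaneously, with the same constants. As in other time-uniform PAC-Bayes
bounds \citep{chugg2023}, it suffices to replace Markov's inequality by Ville's;
see Appendix~\ref{app:remarks}.
\end{remark}

\begin{remark}\label{rem:half}
For fixed $n$, changing one exponent in the Cauchy--Schwarz step gives, with
probability at least $1-\delta$,
\begin{equation}\label{eq:half}
\int_\Theta R\,d\Pi_n\le\frac{1}{\alpha n}
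\Bigl[-\log I(\beta n)+2\log\frac1\delta\Bigr];
\end{equation}
see Appendix~\ref{app:remarks}. This is never worse than \eqref{eq:integral},
because $I(\beta n)\ge I(\beta n/2)^2$. By Lemma~\ref{lem}, it reduces the leading
term in \eqref{eq:explicit} from $2\lambda\log n/(\alpha n)$ to
$\lambda\log n/(\alpha n)$.
\end{remark}

\section{Application to a Concrete Example}

To illustrate a pole of high order, consider the linear network
$f_\theta(x)=\theta_1\cdots\theta_d\,x$ of width one, with the squared loss and
the uniform prior on $[-1,1]^d$. Let $X\in\{-1,1\}$, and let $Y\sim N(0,\sigma^2)$
be independent of $X$. Then $R(\theta)=(\theta_1\cdots\theta_d)^2$, and the
centered excess loss is $N(0,4\sigma^2R(\theta))$. Hence Assumption~\ref{ass}
holds with $L=4\sigma^2$ and any $b>0$. Direct integration gives
$\zeta(s)=(2s+1)^{-d}$, so $(\lambda,m)=(1/2,d)$. For $\omega=1/(4\sigma^2)$,
Theorem~\ref{thm} yields
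\[
\int_\Theta R\,d\Pi_n\le\frac{16\sigma^2}{n}
\Bigl[\frac12\log n-(d-1)\log\log n+\log\frac1\delta+C_0\Bigr]
\]
with probability at least $1-\delta$. The coefficient of $\log n$ does not depend
on the depth $d$.

\section{Discussion}

The variational form of PAC-Bayes theory treats all posteriors at once, which
matters when the Gibbs posterior is replaced by an approximation. For the exact
Gibbs posterior, its density already gives the risk bound. Similarly, algebraic
geometry remains the general tool for showing that a model has an RLCT and for
computing it. The passage from that pole to the risk bound uses only the
positivity of the prior. As in \citet[Theorem~5]{wang2026}, the constant $C_0$ is
not explicit, and estimating it requires further information about the model.

\appendix

\section{Proof of the Main Results}\label{app}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
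All integrals against $\varphi$ in this proof are taken over $\{R>0\}$.

\paragraph{Step 1: the pole.}
We first check that \eqref{eq:zeta} holds up to the pole, by Landau's argument
\citep[cf.][Chapter~II, Theorem~5b]{widder1941}. Since $\zeta$ is holomorphic for
$\Re s>-\lambda$, its Taylor series at $1$ gives, for $0<r<1+\lambda$,
\[
\zeta(1-r)=\sum_{j\ge0}\frac{r^j}{j!}\int(-\log R)^jR\,d\varphi
=\int R^{1-r}\,d\varphi .
\]
The interchange is valid because the terms are nonnegative on $\{R\le1\}$, while
on $\{R>1\}$ their absolute values sum to the integrable function $R^{1+r}$. Thus
the integral \eqref{eq:zeta} converges absolutely for $\Re s>-\lambda$, and it
equals $\zeta(s)$ there by the identity theorem.

Let $\sum_{j=1}^m a_jz^{-j}$ be the principal part of $\zeta(z-\lambda)$ at $z=0$.
Since $\zeta\ge0$ on $(-\lambda,\infty)$, the $a_j$ are real and $a_m>0$. With
$P(x)=\sum_{j=1}^m a_jx^{j-1}/(j-1)!$, we have
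\begin{equation}\label{eq:split}
\zeta(z-\lambda)=\int_0^\infty e^{-zx}P(x)\,dx+G(z),\qquad \Re z>0,
\end{equation}
where $G$ is meromorphic and has no pole in $\Re z\ge0$.

\paragraph{Step 2: a minorant of $e^{-v}$.}
Let $\psi$ be a smooth, even, compactly supported probability density on
$\mathbb R$. Its Fourier transform $q(y)=\int\psi(\xi)e^{-i\xi y}\,d\xi$ is a
nonzero real Schwartz function with $|q|\le1$. Set
\[
h(y)=(1-y^2/A^2)\,q(y)^2,
\]
with $A>0$ so large that $\int h>0$. Then $h(y)=\int k(\xi)e^{-i\xi y}\,d\xi$,
where $k=\psi*\psi+A^{-2}(\psi*\psi)''$ is smooth and compactly supported. Since
$h\le1$ on $[-A,A]$ and $h\le0$ elsewhere, the constant $K=\exp(e^A+\lambda A)$
satisfies
\begin{equation}\label{eq:minorant}
Ke^{-v}\ge v^{\varepsilon-\lambda}h(-\log v)
=\int k(\xi)\,v^{\varepsilon+i\xi-\lambda}\,d\xi
\qquad(v>0,\ 0<\varepsilon<\lambda).
\end{equation}

\paragraph{Step 3: integration.}
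Let $t=e^u$ with $u\ge1$. Put $v=tR$ in \eqref{eq:minorant} and integrate against
$\varphi$. Fubini's theorem and \eqref{eq:split} give
\begin{align*}
Kt^{\lambda-\varepsilon}I(t)
&\ge\int k(\xi)\,e^{i\xi u}\,\zeta(\varepsilon+i\xi-\lambda)\,d\xi\\
&=\int_0^\infty h(x-u)\,e^{-\varepsilon x}P(x)\,dx
+\int k(\xi)\,G(\varepsilon+i\xi)\,e^{i\xi u}\,d\xi ,
\end{align*}
where all three integrals are real. As $h$ decays rapidly and $k$ has compact
support, we may let $\varepsilon\downarrow0$ to obtain
\[
Kt^{\lambda}I(t)\ge\int_{-u}^\infty h(y)P(u+y)\,dy
+\int k(\xi)\,G(i\xi)\,e^{i\xi u}\,d\xi .
\]
Now let $u\to\infty$. The last integral tends to zero by the Riemann--Lebesgue
lemma. The first, divided by $u^{m-1}$, tends to $\frac{a_m}{(m-1)!}\int h>0$ by
dominated convergence, because $|P(u+y)|/u^{m-1}$ is at most a constant times
$(1+|y|)^{m-1}$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

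\begin{proof}
Assumption~\ref{ass}, applied at $-\omega$ and at $\omega$, says that for every
$\theta$,
\begin{equation}\label{eq:mgf}
\E\,e^{\alpha R(\theta)-\omega\ell(\theta;Z)}\le1
\quad\text{and}\quad
\E\,e^{\omega\ell(\theta;Z)-\beta R(\theta)}\le1 .
\end{equation}
By independence and Tonelli's theorem, both
\[
U_n=\int_\Theta e^{\alpha nR-\omega nR_n}\,d\varphi
\quad\text{and}\quad
V_n=\int_\Theta e^{\omega nR_n-\beta nR}\,d\varphi
\]
have mean at most one. In particular, $0<D_n\le U_n<\infty$ almost surely.
Jensen's inequality under $\Pi_n$ and the Cauchy--Schwarz inequality under
$\varphi$ give, respectively,
\[
\exp\Bigl\{\alpha n\int_\Theta R\,d\Pi_n\Bigr\}\le\frac{U_n}{D_n}
\quad\text{and}\quad
I(\beta n/2)^2\le D_nV_n .
\]
Multiplying and taking square roots, we find
\begin{equation}\label{eq:key}
I(\beta n/2)\,\exp\Bigl\{\frac{\alpha n}{2}\int_\Theta R\,d\Pi_n\Bigr\}
\le\sqrt{U_nV_n}\le\frac{U_n+V_n}{2}.
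\end{equation}
By Markov's inequality, the right-hand side is at most $1/\delta$ with probability
at least $1-\delta$. Taking logarithms proves \eqref{eq:integral}.

Inequality \eqref{eq:explicit} follows with
\[
C_0=\sup_{n\ge2}\bigl\{-\log I(\beta n/2)-\lambda\log n+(m-1)\log\log n\bigr\}.
\]
Each term is finite, and the terms are bounded above as $n\to\infty$ by
Lemma~\ref{lem}, so $C_0<\infty$.
\end{proof}

\subsection{Proof of Remarks~\ref{rem:uniform} and~\ref{rem:half}}\label{app:remarks}

These refinements are not needed for Theorem~\ref{thm}.

\medskip
\begin{proof}
By \eqref{eq:mgf} and Tonelli's theorem, $M_n=(U_n+V_n)/2$ is a nonnegative
supermartingale with $M_0=1$. For any such process, the inequality of
\citet{ville1939} states that $\mathbb P(\sup_nM_n\ge1/\delta)\le\delta$. Since
\eqref{eq:key} holds almost surely for all $n$, Remark~\ref{rem:uniform} follows.

For Remark~\ref{rem:half}, replace $V_n$ by
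\[
V_n'=\frac{1}{I(\beta n)}\int_\Theta e^{\omega nR_n-2\beta nR}\,d\varphi .
\]
Then $\E V_n'\le1$ by \eqref{eq:mgf}, and $I(\beta n)\le D_nV_n'$ by the
Cauchy--Schwarz inequality. Hence \eqref{eq:key} holds with $I(\beta n)^{1/2}$ and
$V_n'$ in place of $I(\beta n/2)$ and $V_n$, and Markov's inequality gives
\eqref{eq:half}.
\end{proof}

\end{document}
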